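# Learning a Transmission Threshold by Overhearing: The Optimal Strong Regret Is $\sqrt M\log T$

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed opportunistic scheduling, $M$ users contend for one channel, and each winner transmits only if its measured rate exceeds a common threshold. If the rate distribution is unknown, the threshold must be learned. With pooled measurements this costs $O(\log T)$ regret over $T$ contentions. A measurement, however, is private: the other users hear only whether its owner transmitted. We show that the optimal strong regret then has order $\sqrt M\log T$, so that, unlike in multiplayer bandits, decentralization has an unbounded price in the leading term. A simple algorithm attains this order uniformly in time. We also determine the leading constant for large $M$, through a second algorithm and a matching converse for all protocols. The constant involves the capacity per unit cost of the transmit-or-release decision, viewed as a communication channel whose cost is lost throughput.

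## 1. Introduction

A user who wins a fading channel at a bad moment can improve network throughput by giving it up. Zheng, Ge and Zhang [1] showed that the best such policy uses one common threshold. Running the policy requires no coordination, but computing the threshold requires the rate distribution.

Liu and Liu [2] proposed to learn the threshold online and to measure *strong regret* against the optimal stopping rule. For Lipschitz distribution functions, their bound grows as $H^{2/3}\log H$ in the number $H$ of transmissions. Boursier, Garrec, Perchet and Scarsini [3] studied the corresponding accept-or-decline problem for a single agent. They obtained $O(\sqrt T)$ regret, and logarithmic regret under a margin condition.

Neither work models how a sample gets from one user to another. In a distributed network, the users hear one another's decisions. These reveal how often the rate exceeds the current threshold, but not by how much, and the optimal threshold depends on both. A user can convey the missing information by deviating from the threshold, at the cost of throughput. We ask how much this costs the network.

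We show that the optimal regret has order $\sqrt M\log T$. For large $M$ it is asymptotic to
$$\sqrt{\gamma f_*vM}\,\log T .$$
Here $f_*$ is the density at the optimal threshold, $v$ measures the uncertainty that counting transmissions cannot remove, and $\gamma$ is the least regret needed to convey one nat. The upper bound holds for every continuous positive density. The converse holds in every neighborhood of such a density, and pointwise for a generic one.

The closest decentralized results concern bandits, where the conclusion is different. Signaling through collisions gives regret comparable to the centralized one [4], and even the centralized constant [5]. Likewise, little explicit communication suffices for near-optimal distributed bandit learning [6]. In our problem the target is a real number that must be refined forever, so signaling stays in the leading term.

Communication through payoff-relevant actions also appears in repeated games [7] and social learning [8]. Our quantity $1/\gamma$ is Verdú's capacity per unit cost [9]. Reporting only extreme statistics is an idea from censoring sensors [10] and distributed correlation estimation [11]. Our converse builds on the inequality of Barnes and Özgür [12], which bounds the Fisher information of a transcript by twice the sub-Gaussian variance proxy of the score times the mutual information. We prove a sequential version for accumulating data and combine it with an averaging argument of van Trees type [13].

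Section 2 formulates the problem and Section 3 revisits its offline solution. Section 4 gives the algorithms and Section 5 the analysis. An example, a discussion and a conclusion follow in Sections 6–8. The lemmas are proved in the appendices.

## 2. Problem formulation

### 2.1 Model: multiuser, single channel, private measurements

We use Model I of [2] with equal attempt probabilities. A *round* consists of a successful contention and the decision that follows. In round $n$:

- Contention lasts for a time $\eta_n$ with known mean $\delta>0$. Its winner $i_n$ is uniform on $\{1,\dots,M\}$.
- The winner alone observes a rate $X_n\sim F$.
- The winner transmits for one time unit and delivers $X_n$ units of data ($A_n=1$), or releases the channel ($A_n=0$).
- Every user observes $\eta_n$, $i_n$ and $A_n$.

The sequences $(\eta_n)$, $(i_n)$ and $(X_n)$ are IID and mutually independent. Users cannot influence contention and have no other means of communication. A *protocol* specifies each decision as a function of the winner's observations and of shared and private randomness. It may depend on $M$, $\delta$ and the horizon $T$.

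The unknown law $F$ belongs to the class $\mathcal D$ of laws with a continuous, strictly positive density $f$ on $[0,1]$.

### 2.2 Strong regret

Let $x^*$ be the optimal long-run throughput when $F$ is known. The strong regret is the shortfall in data relative to this throughput:
$$R_F(T)=E\Big[x^*\sum_{n\le T}(\eta_n+A_n)-\sum_{n\le T}A_nX_n\Big].$$
The measure in [2] instead adds up a separate data-to-time ratio for each transmission. We use the form above because long-run throughput is what the threshold rule maximizes.

## 3. Offline Solution Revisited

### 3.1 The optimal threshold

Put $G(x)=E(X-x)^+$ and $q(x)=P(X>x)$. By [1], $x^*$ is the unique root of $G(x)=\delta x$, and it is optimal to transmit when $X_n>x^*$. Write $q=q(x^*)\in(0,1)$ and $f_*=f(x^*)$. Substituting $\delta x^*=G(x^*)$ gives
$$R_F(T)=\sum_{n\le T}r_n,\qquad r_n=E\big[|X_n-x^*|\,\mathbf 1\{A_n\ne \mathbf 1\{X_n>x^*\}\}\big]. \tag{1}$$
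Thus every decision costs between 0 and 1. Using a threshold $x$ costs
$$\int_x^{x^*}(x^*-y)f(y)\,dy\le \tfrac12\|f\|_\infty(x-x^*)^2, \tag{2}$$
and the left side is asymptotic to $f_*(x-x^*)^2/2$ as $x\to x^*$.

For any nonnegative, nonincreasing estimate $\hat G$, monotonicity gives
$$\hat x:=\sup\{x\in[0,1]:\hat G(x)\ge\delta x\}\quad\Longrightarrow\quad \delta|\hat x-x^*|\le|\hat G(x^*)-G(x^*)|. \tag{3}$$
The empirical estimate from $k$ samples therefore has mean squared error at most $1/(4\delta^2k)$. By (2), pooling all samples would give regret $O(\log T)$ uniformly in $M$. Learning separately gives $O(M\log T)$.

### 3.2 The cost of deviating

Among rules that transmit with probability $p$, the cheapest uses the highest rates. Its cost is
$$\ell(p)=\int_q^p\big(x^*-F^{-1}(1-y)\big)\,dy .$$
We have $\ell(q)=\ell'(q)=0$ and $\ell''(p)=1/f(F^{-1}(1-p))$.

Let $\mathrm{kl}$ denote binary relative entropy, in nats. Define
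$$\gamma=\inf_{p\in[0,1]\setminus\{q\}}\frac{\ell(p)}{\mathrm{kl}(p,q)},\qquad \sigma^2=q\operatorname{Var}(X\mid X>x^*),$$
$$v=\frac{\sigma^2}{(\delta+q)^2},\qquad \Gamma(F)=\sqrt{\gamma f_*v}.$$
The ratio defining $\gamma$ extends continuously to $p=q$, with value $q(1-q)/f_*$. Hence $0<\gamma\le q(1-q)/f_*$.

## 4. Design of Online Algorithms

Both algorithms work in epochs. In epoch $j$, every user applies a public threshold $x_j$ unless it is signaling. A few users report on their private samples, and everyone then performs the same stochastic approximation step.

To *spell* an integer $W$, a user transmits on its next $|W|$ wins, releases on the following win, and uses one more decision for the sign. By (1), this costs at most $|W|+2$.

---

**Online_Relay.** Set $s=\lceil\sqrt M\rceil$ and $t_j=(1+\delta)^j$.

1. *Initialization.* In round $l=1,\dots,s$, use threshold $l/s$. Obtain $x_0$ from (3) with $\hat G(x)=s^{-1}\sum_lA_l\mathbf 1\{l/s>x\}$.
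2. *Sampling.* In epoch $j\ge0$, wait until each of users $1,\dots,s$ has $\lceil t_j\rceil$ new samples.
3. *Reporting.* Each of these users averages $(X-x_j)^+-\delta x_j$ over its first $\lceil t_j\rceil$ new samples and multiplies by $\sqrt{t_j}$. It rounds the result randomly, without bias, to a neighboring integer $W$, and spells $W$.
4. *Update.* Let $x_{j+1}$ be the projection onto $[0,1]$ of $x_j+\dfrac{\sum W}{s(1+\delta)\sqrt{t_j}}$.

---

Three refinements lead to the optimal constant. A report omits what the transmission count already reveals. A user stays silent unless its statistic is extreme. When it does speak, it uses the cheapest detectable deviation.

A *frame of size $L$* is a run of rounds that ends once every user has won at least $L$ times in it. Let $\phi$ be the standard normal density.

---

**Online_Alarm.** Set $\varepsilon=M^{-1/8}$, $z=\sqrt{\log\log M}$, $g=2\phi(z)$ and $L_j=\lceil(1+\varepsilon)^j\sqrt{\log T}\rceil$.

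1. *Calibration.* Use each interior point of the grid of mesh $1/\lceil1/\varepsilon\rceil$ as the threshold for $\lceil\varepsilon^{-2}\log T\rceil$ rounds. Let $\hat F$ linearly interpolate $(0,0)$, the running maxima of the release frequencies, and $(1,1)$. Let $\hat x,\hat q,\hat\sigma,\hat v,\hat\ell$ be the quantities of Section 3 for $\hat F$, and put
$$\hat f=\frac{\hat F(\hat x+\sqrt\varepsilon)-\hat F(\hat x-\sqrt\varepsilon)}{2\sqrt\varepsilon}.$$
Let $\hat p$ minimize $\hat\ell(p)/\mathrm{kl}(p,\hat q)$ over $|p-\hat q|\ge1/z$, with minimum $\hat\gamma$. Choose $u\in[0,1]$ with $1-\hat F(u)=\hat p$. Set $x_0=\hat x$ and
$$\kappa=\frac12\sqrt{\frac{\hat f\hat vM}{\hat\gamma}},\qquad s=\Big\lceil\frac{2\varepsilon\kappa}{gz}\Big\rceil,\qquad N=\Big\lceil\frac{z^2/2+z^{3/2}}{\mathrm{kl}(\hat p,\hat q)}\Big\rceil .$$
Form $D=\lfloor M/s\rfloor$ disjoint groups of $s$ users.

2. *Storage.* Epoch $j\ge0$ begins with a frame of size $L_j$, in which every user stores its first $L_j$ samples. If $j<D$, the epoch ends here with $x_{j+1}=x_j$.

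3. *Counting.* Run a frame of size $\lceil\varepsilon L_j\rceil$. Let $q_j$ be the transmission frequency in its first $M\lceil\varepsilon L_j\rceil$ rounds.

4. *Reporting.* Each user in group $j \bmod D$ takes the $k_j=L_{j-D+1}+\dots+L_j$ samples it stored in the last $D$ epochs and computes
$$Z=\frac1{\hat\sigma\sqrt{k_j}}\sum\Big[(X-x_j)^+-\delta x_j-\frac{\delta\hat x}{\hat q}\big(\mathbf 1\{X>x_j\}-q_j\big)\Big],\qquad W=\operatorname{sign}(Z)\Big\lfloor\frac{|Z|}z\Big\rfloor .$$
Run another frame of size $\lceil\varepsilon L_j\rceil$. On its first $N$ wins, the user applies threshold $u$ if $W\ne0$, and $x_j$ otherwise. An *alarm* occurs if these $N$ decisions have likelihood ratio at least $e^{z^2/2}$ for Bernoulli$(\hat p)$ against Bernoulli$(\hat q)$. After an alarm, the user spells $W$ and everyone records $\tilde W=W$. Otherwise everyone records $\tilde W=0$.

5. *Update.* Let $x_{j+1}$ be the projection onto $[\hat x-\sqrt\varepsilon,\hat x+\sqrt\varepsilon]$ of
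$$x_j+\frac{\varepsilon}{gs}\sqrt{\frac{\hat v}{k_j}}\sum\tilde W .$$

---

If a parameter is undefined, $D=0$, or a frame is too short for the longest possible report, the users simply always transmit. When calibration is accurate, $|W|=O(\sqrt{k_j})$, and none of these exceptions occurs once $M$ and then $T$ are large.

## 5. Regret analysis

The following heuristic guides both bounds. Suppose the users convey $\kappa$ nats per unit of $\log n$, at cost $\gamma\kappa$. Each user holds about $n/M$ samples, and at best these messages reduce the mean squared error of the threshold to $Mv/(2\kappa n)$. The regret per unit of $\log n$ is then $\gamma\kappa+f_*vM/(4\kappa)$, whose minimum is $\Gamma(F)\sqrt M$.

### 5.1 Assumptions

Throughout, $F\in\mathcal D$ and $\delta$ is fixed. Neighborhoods in $\mathcal D$ refer to the uniform norm on densities. The letter $C$ denotes a constant that may change between lines.

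### 5.2 Main results

**Theorem 1.** *For all $M\ge1$ and $T\ge2$, Online_Relay satisfies $R_F(T)\le C\sqrt M\log T$, where $C$ depends only on $\delta$ and $\|f\|_\infty$.*

**Theorem 2.** *For every $F\in\mathcal D$, Online_Alarm satisfies*
$$\limsup_{M\to\infty}\ \limsup_{T\to\infty}\ \frac{R_F(T)}{\sqrt M\log T}\le\Gamma(F).$$

**Theorem 3.** *For every $M$, every $F\in\mathcal D$ and every neighborhood $\mathcal N$ of $F$,*
$$\liminf_{T\to\infty}\ \inf_{\text{protocols}}\ \sup_{F'\in\mathcal N}\frac{R_{F'}(T)}{\log T}\ \ge\ \Big(\Gamma(F)^{1/2}M^{1/4}-(8f_*)^{-1/2}\Big)_+^2. \tag{4}$$

The right side is $\Gamma(F)\sqrt M-O(M^{1/4})$. No lower bound can hold at every $F$, since a protocol may guess $x^*$. Such exceptions form a meager set, that is, a countable union of nowhere dense sets.

**Corollary 4.** *Fix a protocol for each pair $(M,T)$. For all $F$ outside a meager subset of $\mathcal D$, and all $M$, $\limsup_T R_F(T)/\log T$ is at least the right side of (4). In particular, for generic $F$ the constant in Theorem 2 cannot be improved.*

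*Proof.* The class $\mathcal D$ is open in a complete metric space, so it is a Baire space. The map $F\mapsto R_F(T)$ is continuous. Hence, for each $M$, rational $B$ and integer $T_0$, the set $\{F:R_F(T)\le B\log T\text{ for all }T\ge T_0\}$ is closed. The union of the boundaries of these sets is meager. If $F$ lies outside this union and $B>\limsup_T R_F(T)/\log T$, then $F$ is interior to one of the sets. Apply Theorem 3 with that set as $\mathcal N$. ∎

### 5.3 Bounding the regret of Online_Relay

*Proof of Theorem 1.* Initialization costs at most $s$. The estimate $\hat G(x^*)$ has variance at most $1/(4s)$ and bias at most $2/s$. By (3), $E(x_0-x^*)^2\le C/s$.

We have $G(x)-\delta x=\lambda(x^*-x)$ for some $\lambda\in[\delta,1+\delta]$. The mean update therefore multiplies the error by a number in $[0,1/(1+\delta)]$. Given $x_j$, the reports are independent with variance at most $1/2$. Thus $e_j=t_jE(x_j-x^*)^2$ satisfies
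$$e_{j+1}\le\frac{e_j+1/(2s)}{1+\delta}.$$
It follows that $e_j\le C/s$ and $E|W|\le C$. Spelling costs at most $Cs$ per epoch.

Sampling and reporting each require at most $Ct_j$ wins per reporter. By a Chernoff bound and a union bound, the expected length of epoch $j$, given the past, is at most $CM(t_j+\log M)$. Since $\min\{T,M\log M\}\le CM\log T$, its expected length within the horizon is at most $CM(t_j+\log T)$. By (2), the epoch costs at most
$$Cs+\frac{CM}{s}\Big(1+\frac{\log T}{t_j}\Big).$$
At most $C\log T$ epochs begin by round $T$, and $\sum_j1/t_j\le C$. Summing proves the theorem. ∎

### 5.4 Bounding the regret of Online_Alarm

In this subsection, constants depend only on $F$ and $\delta$. The symbol $o(1)$ refers to the limit $T\to\infty$ followed by $M\to\infty$. All estimates are uniform in $j$ and in the accurate calibration outcomes defined next.

Call calibration *accurate* if every observed frequency is within $\varepsilon$ of its mean. By Hoeffding's inequality, this fails with probability $O(\varepsilon^{-1}T^{-2})$. Calibration and its possible failure together cost $O(M^{3/8}\log T)$, which is negligible. We condition on an accurate outcome from now on.

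**Lemma 5.** *The estimates $\hat x,\hat q,\hat\sigma,\hat v$ have error $O(\varepsilon)$, and $\hat f,\hat\gamma$ have error $o(1)$. If $W=0$, an alarm has probability $O(g)$. If $W\ne0$, it has a probability $\alpha=1-o(1)$ that does not depend on $W$, and the $N$ decisions cost $(1+o(1))\gamma z^2/2$.*

Consequently the projection interval contains $x^*$, and
$$g\asymp(\log M)^{-1/2},\qquad\kappa\asymp\sqrt M,\qquad s=M^{3/8+o(1)},\qquad\varepsilon D\to\infty .$$
It follows that $k_{j+1}/k_j=1+\varepsilon+o(\varepsilon)$ and $L_j/k_j=(1+o(1))\varepsilon$.

Frames are determined by the winners. Decisions in storage frames are never used, and each stored sample enters at most one report. Hence, given $(x_j,q_j)$, the samples behind the reports of epoch $j$ are IID with law $F$. Write $E_j$ for this conditional expectation, and put $y_j=\sqrt{k_j/\hat v}\,(x^*-x_j)$. The mean of $Z$ is
$$\mu_j=\rho_jy_j+\nu_j,\qquad\rho_j=1+o(1),\qquad\nu_j=\frac{\delta\hat x\sqrt{k_j}}{\hat q\hat\sigma}\big(q_j-q(x_j)\big),$$
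where $E\nu_j^2\le Ck_j/(M\varepsilon L_j)\le CM^{-3/4}$. Since $x^*+\delta x^*/q=E[X\mid X>x^*]$, the variance of $Z$ is $\tau^2=1+O(\sqrt\varepsilon)$.

**Lemma 6.** *There is an odd function $h$, depending on $\tau$ and $z$, with $(1-o(1))g\le h'\le C$ everywhere, such that*
$$|E_jW-h(\mu_j)|\le1/M,\qquad E_jW^2\le(1+o(1))g/z+C\mu_j^2 .$$

*Proof of Theorem 2.* We bound the threshold error first, and then the two kinds of regret.

*Threshold error.* Projection cannot increase the error, and the reports are conditionally IID. Thus
$$\frac{k_j}{k_{j+1}}E_jy_{j+1}^2\le y_j^2-\frac{2\varepsilon\alpha}{g}y_jE_jW+\frac{\varepsilon^2}{g^2}(E_jW)^2+\frac{\varepsilon^2}{g^2s}E_jW^2 .$$
Put $\bar\nu_j=|\nu_j|+1/M$. Lemma 6 gives $|E_jW|\le C(|y_j|+\bar\nu_j)$ and
$$y_jE_jW\ge y_jh(\rho_jy_j)-C|y_j|\bar\nu_j\ge(1-o(1))gy_j^2-Cz\bar\nu_j^2/g .$$
Now $\varepsilon/g^2=o(1)$, $zE\bar\nu_j^2/g^2=o(1/\kappa)$, and $\varepsilon^2/(gsz)=(1+o(1))\varepsilon/(2\kappa)$. Therefore
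$$Ey_{j+1}^2\le(1-\varepsilon+o(\varepsilon))Ey_j^2+(1+o(1))\frac{\varepsilon}{2\kappa}.$$
Only epochs $j\le J=(1+o(1))\varepsilon^{-1}\log T$ can begin by round $T$. For fixed $M$, both $y_D^2$ and the expected length of the first $D$ epochs are $O(\sqrt{\log T})$. Those epochs are thus negligible, and summing the recursion gives
$$\varepsilon\sum_{j=D}^JEy_j^2\le(1+o(1))\frac{\log T}{2\kappa}. \tag{5}$$

*Exploitation regret.* A user's waiting time for $L$ wins has mean $ML$ and variance at most $M^2L$. So a frame of size $L$ has mean length at most $ML(1+\sqrt{M/L})$. The length of epoch $j$ is independent of $x_j$ and has mean $(1+o(1))ML_j$. By (2), its rounds at threshold $x_j$ cost at most
$$(1+o(1))\,\varepsilon\,\frac{f_*vM}{2}\,Ey_j^2 . \tag{6}$$

*Signaling regret.* Since $W$ is an integer, $P(W\ne0)\le E|W|\le EW^2$. By Lemma 5, one report costs at most $(1+o(1))(\gamma z^2/2)EW^2+Cg$, including spelling and false alarms. By Lemma 6, the $s$ reports cost at most
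$$(1+o(1))\varepsilon\gamma\kappa+Csz^2\big(Ey_j^2+M^{-3/4}\big).$$
The term with $Ey_j^2$ is absorbed in (6), since $sz^2=o(\varepsilon M)$. The term with $M^{-3/4}$ is $o(1)$.

Summing over $j\le J$ and using (5), we obtain
$$R_F(T)\le(1+o(1))\Big(\gamma\kappa+\frac{f_*vM}{4\kappa}\Big)\log T=(1+o(1))\Gamma(F)\sqrt M\log T.\qquad∎$$

### 5.5 Bounding the regret of every protocol from below

We now fix $M$ and perturb $F$ only above the threshold. Let $\psi$ be continuous and vanish on $[0,x^*+2\varepsilon_0]$ for some $\varepsilon_0>0$, with $E\psi(X)=0$ and $E[X\psi(X)]>0$. For $|\theta|\le a$, let $F_\theta$ have density $f(1+\theta\psi)$. Denote its optimal threshold, optimal transmission probability, cost function and regret by $x_\theta$, $q_\theta$, $\ell_\theta$ and $R_\theta$. Take $a$ small enough that $F_\theta\in\mathcal N$, $1+\theta\psi\ge1/2$ and $x_\theta\le x^*+\varepsilon_0$.

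The score of sample $k$ is $\psi_k=\psi(X_k)/(1+\theta\psi(X_k))$. It is bounded and centered under $F_\theta$. Put
$$I_\theta=E_\theta\psi_1^2,\qquad I=\sup_{|\theta|\le a}I_\theta,\qquad d=\frac{q_{-a}-q_a}{2a}.$$
Near $x^*$, the perturbation leaves $q(\cdot)$ unchanged and adds $\theta E[X\psi(X)]$ to $G$. Hence, as $a\to0$, we have $d\to f_*E[X\psi(X)]/(\delta+q)>0$ and $I\to E\psi(X)^2$. Admissible functions $\psi$ approximate $(x-E[X\mid X>x^*])\mathbf 1\{x>x^*\}$ in $L^2(F)$. Therefore
$$d^2/I\ \text{ can be made arbitrarily close to }\ f_*^2v. \tag{7}$$

Let $B$ be any finite number exceeding the left side of (4); if there is none, there is nothing to prove. Along a sequence $T\to\infty$, there are protocols with $R_\theta(T)\le B\log T$ for all $|\theta|\le a$. Constants below may depend on all fixed parameters, including $M$, but not on $T$, $\theta$ or the protocol. Expectations are under $F_\theta$.

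Let $\mathcal Y_n$ be generated by the shared randomness, all winners and contention times (including future ones), and $A_1,\dots,A_n$. Let $\mathcal F_n$ also include the private randomness and $X_1,\dots,X_n$. Define
$$p_n=P(A_n=1\mid\mathcal F_{n-1}),\qquad\bar p_n=P(A_n=1\mid\mathcal Y_{n-1}),$$
$$S_{i,n}=\sum_{k\le n}\psi_k\mathbf 1\{i_k=i\},\qquad m_{i,n}=E[S_{i,n}\mid\mathcal Y_n],\qquad m_n=\sum_im_{i,n}.$$
Thus $m_n$ is the score of the public transcript. We will compare three sums:
$$K=\sum_{n\le T}E\,\mathrm{kl}(p_n,\bar p_n),\qquad U=\sum_{n\le T}\frac{E[(q_\theta-p_n)m_{n-1}]}n,\qquad V=\sum_{n\le T}\frac{Em_{n-1}^2}{n^2}.$$
They measure the information sent, the response of decisions to public information, and the public Fisher information. Write $\langle\cdot\rangle$ for the uniform average over $\theta\in[-a,a]$.

**Lemma 7 (cost).** *Fix $\omega\in(0,1)$. If $a$ is small enough, then for each fixed $\lambda\ge0$,*
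$$R_\theta(T)\ge(1-\omega)^2\gamma K+\frac{1-\omega}{f_*}\Big(\lambda U-\frac{\lambda^2}2V\Big)-O(1).$$

**Lemma 8 (response).** $\displaystyle\langle U\rangle\ge d\log T-\sqrt{\frac{I\langle K\rangle(1+\log T)}{2M}}-O(\sqrt{\log T}).$

**Lemma 9 (information).** $\displaystyle V\le\frac{2I_\theta}MK+O(\sqrt{\log T}).$

*Proof of Theorem 3.* Lemma 7 with $\lambda=0$ shows that $\langle K\rangle/\log T$ is bounded. Pass to a subsequence on which it tends to some $\kappa_0$. The three lemmas give, for every $\lambda\ge0$,
$$B\ge(1-\omega)^2\gamma\kappa_0+\frac{1-\omega}{f_*}\Big[\lambda\Big(d-\sqrt{\frac{I\kappa_0}{2M}}\Big)-\lambda^2\frac{I\kappa_0}M\Big].$$
This forces $\kappa_0>0$. Put $y=d\sqrt{M/(4I\kappa_0f_*)}$. Maximizing over $\lambda$ yields
$$\frac B{(1-\omega)^2}\ge\gamma\kappa_0+\big(y-(8f_*)^{-1/2}\big)_+^2 .$$
By the triangle inequality in $\mathbb R^2$ and the AM–GM inequality,
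$$\frac{\sqrt B}{1-\omega}+(8f_*)^{-1/2}\ge\sqrt{\gamma\kappa_0+y^2}\ge\Big(\frac{\gamma d^2M}{If_*}\Big)^{1/4}.$$
Apply (7) and let $\omega\to0$. ∎

## 6. Example

Let $F$ be uniform and $\delta=1/4$. Then $x^*=q=1/2$, $f_*=1$, $v=1/54$ and $\ell(p)=(p-1/2)^2/2$. The ratio $\ell(p)/\mathrm{kl}(p,1/2)$ is smallest at $p\in\{0,1\}$, so
$$\gamma=\frac1{8\log2},\qquad\Gamma(F)=\frac1{\sqrt{432\log2}}\approx0.058 .$$
The cheapest signal here is a burst of unconditional transmissions or releases. It costs about $0.18$ per nat, whereas a slight shift of the threshold costs $0.25$ per nat.

## 7. Discussion

The constant is sharp when $T\to\infty$ first and then $M\to\infty$. We have not determined the exact constant for a fixed $M$. The error terms for Online_Alarm decay very slowly, so its role is to identify the limit. Online_Relay supplies the guarantee at finite sizes and does not need the horizon.

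The converse uses perturbations that transmission counts near $x^*$ cannot detect. It does not apply to a parametric family in which these counts identify the distribution. Users with different rate distributions, hidden winner identities, and signaling through the contention process are also outside our analysis.

## 8. Conclusion

When users can only overhear one another's decisions, learning the optimal transmission threshold has strong regret of order $\sqrt M\log T$, compared with $O(\log T)$ under pooling. For large networks the optimal constant is $\sqrt{\gamma f_*v}$. The algorithm attaining it spends half of its regret on signaling and half on the remaining error in the threshold.

## References

1. D. Zheng, W. Ge and J. Zhang. Distributed opportunistic scheduling for ad hoc networks with random access: an optimal stopping approach. *IEEE Trans. Inf. Theory*, 2009.
2. Y. Liu and M. Liu. An online approach to dynamic channel access and transmission scheduling. *MobiHoc*, 2015. arXiv:1504.01050.
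3. E. Boursier, T. Garrec, V. Perchet and M. Scarsini. Making the most of your day: online learning for optimal allocation of time. *NeurIPS*, 2021. arXiv:2102.08087.
4. E. Boursier and V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
5. P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.
6. Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. *ICLR*, 2020. arXiv:1904.06309.
7. O. Gossner, P. Hernández and A. Neyman. Optimal use of communication resources. *Econometrica*, 2006.
8. X. Vives. Learning from others: a welfare analysis. *Games and Economic Behavior*, 1997.
9. S. Verdú. On channel capacity per unit cost. *IEEE Trans. Inf. Theory*, 1990.
10. C. Rago, P. Willett and Y. Bar-Shalom. Censoring sensors: a low-communication-rate scheme for distributed detection. *IEEE Trans. Aerosp. Electron. Syst.*, 1996.
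11. U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.
12. L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.
13. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
14. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

## APPENDICES

### Proof of Lemma 5

Accuracy gives $\|\hat F-F\|_\infty=O(\varepsilon)$. Since $f$ is bounded below, the quantile functions also differ by $O(\varepsilon)$. Together with (3), this gives errors $O(\varepsilon)$ for $\hat x,\hat q,\hat\sigma,\hat v$ and, uniformly, for $\hat\ell$. It also gives $q(u)=\hat p+O(\varepsilon)$. Continuity of $f$ gives $\hat f=f_*+o(1)$.

For $|p-\hat q|\ge1/z$, Pinsker's inequality gives $\mathrm{kl}(p,\hat q)\ge2/z^2$. So $N=O(z^4)$, and on this range $\hat\ell(p)/\mathrm{kl}(p,\hat q)$ is within $O(\varepsilon z^4)$ of $\ell(p)/\mathrm{kl}(p,q)$. The latter ratio is continuous on $[0,1]$, so $\hat\gamma=\gamma+o(1)$. The cost of $N$ decisions at threshold $u$ is
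$$N\ell(q(u))=\hat\gamma N\,\mathrm{kl}(\hat p,\hat q)+O(N\varepsilon)=(1+o(1))\gamma z^2/2 .$$

For Bernoulli$(\hat q)$ decisions, Markov's inequality bounds the alarm probability by $e^{-z^2/2}=O(g)$. For Bernoulli$(\hat p)$ decisions, the log-likelihood ratio has mean at least $z^2/2+z^{3/2}$. Its variance is
$$N\hat p(1-\hat p)\log^2\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)}\le CN(\hat p-\hat q)^2\le Cz^2,$$
interpreted as zero if $\hat p\in\{0,1\}$. Chebyshev's inequality gives an alarm with probability $1-O(1/z)$.

The actual decisions are Bernoulli$(q(x_j))$ if $W=0$ and Bernoulli$(q(u))$ otherwise. Their joint law differs from the corresponding one above by $O(N\sqrt\varepsilon)=o(g)$ in total variation. ∎

### Proof of Lemma 6

Let $w(t)=\operatorname{sign}(t)\lfloor|t|/z\rfloor$, let $Y$ be standard normal, and define $h(\mu)=Ew(\mu+\tau Y)$. This function is odd. With $z'=z/\tau$ and $\mu'=\mu/\tau$,
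$$h'(\mu)=\tau^{-1}\sum_{l\in\mathbb Z\setminus\{0\}}\phi(lz'-\mu')\le C .$$
If $|\mu'|\le z'$, the terms $l=\pm1$ sum to $2\phi(z')e^{-\mu'^2/2}\cosh(z'\mu')\ge2\phi(z')$. Here we use that $t^{-2}\log\cosh t$ decreases for $t>0$ and that $\log\cosh(z'^2)\ge z'^2/2$ for large $z'$. If $|\mu'|>z'$, one term is at least $\phi(z'/2)\ge2\phi(z')$. Since $z^2\sqrt\varepsilon\to0$, we have $2\phi(z')=(1+o(1))g$.

The nonuniform Berry–Esseen inequality [14, Chapter V] states that the distribution function of a standardized sum of $k$ IID variables differs from the standard normal one at $t$ by at most $C\beta k^{-1/2}(1+|t|)^{-3}$. Here $\beta$ is the standardized third absolute moment, which is bounded in our case. Apply it to
$$W=\sum_{l\ge1}\big(\mathbf 1\{Z\ge lz\}-\mathbf 1\{Z\le-lz\}\big),\qquad W^2=\sum_{l\ge1}(2l-1)\mathbf 1\{|Z|\ge lz\}.$$
Replacing $Z$ by $\mu_j+\tau Y$ changes $E_jW$ by $O(k_j^{-1/2})$, uniformly in $\mu_j$. The same holds for $E_jW^2$ when $|\mu_j|\le1$. These errors are at most $1/M$ for large $T$.

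The function $\mu\mapsto Ew(\mu+\tau Y)^2$ is even, and equals $(1+o(1))g/z$ at zero by the Gaussian tail estimate. Its second derivative, $\tau^{-2}E[w(\mu+\tau Y)^2(Y^2-1)]$, is bounded on $[-1,1]$. This proves the second claim for $|\mu_j|\le1$. Otherwise, $E_jW^2\le E_jZ^2\le C\mu_j^2$. ∎

### Three facts used in the converse

**(a) Conditional independence.** Given $\mathcal Y_0$, the users' private samples and randomness are independent. The event that a specified transcript occurs is an intersection of $M$ events, each involving one user's private history. These histories therefore remain independent given $\mathcal Y_n$. Round $n$ adds a condition only on user $i_n$, so $m_{i,n}=m_{i,n-1}$ for $i\ne i_n$.

**(b) Moments.** Each $m_{i,n}=E[S_{i,T}\mid\mathcal Y_n]$ is a martingale. Given the winners, $S_{i,n}$ is a sum of independent, bounded, centered variables. Hence $\|m_{i,n}\|_4\le\|S_{i,n}\|_4\le C\sqrt n$.

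**(c) Costs.** We have $r_n\ge E\ell_\theta(p_n)\ge E(p_n-q_\theta)^2/C$. Moreover, $\psi_n\ne0$ implies $X_n\ge x_\theta+\varepsilon_0$, so $E[(1-A_n)|\psi_n|]\le Cr_n$.

### Proof of Lemma 7

We claim that, for small $a$ and $c_0$, all $|c|\le c_0$ and all $p\in[0,1]$,
$$\ell_\theta(p)\ge(1-\omega)^2\gamma\,\mathrm{kl}(p,q_\theta+c)+\frac{1-\omega}{f_*}\Big((p-q_\theta)c-\frac{c^2}2\Big). \tag{8}$$
Choose an open interval $\mathcal U\ni q$ on which $p(1-p)\ge(1-\omega)q(1-q)$ and, for all small $\theta$, $\ell_\theta''\ge(1-\omega)/f_*$. Take $a$ and $c_0$ small enough that $q_\theta+c\in\mathcal U$. For $p\in\mathcal U$,
$$\ell_\theta(p)\ge\frac{1-\omega}{2f_*}(p-q_\theta)^2=\frac{1-\omega}{2f_*}\big[(p-q_\theta-c)^2+2(p-q_\theta)c-c^2\big].$$
Since $\partial_p^2\mathrm{kl}=1/(p(1-p))$ and $\gamma\le q(1-q)/f_*$, we also have
$$\frac{(p-q_\theta-c)^2}{2f_*}\ge(1-\omega)\gamma\,\mathrm{kl}(p,q_\theta+c).$$
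This proves (8) on $\mathcal U$. On the compact set $[0,1]\setminus\mathcal U$, inequality (8) is strict at $\theta=c=0$, by the definition of $\gamma$. By continuity it holds there after shrinking $a$ and $c_0$.

Let $c_n=-\lambda m_{n-1}/n$ if this has absolute value at most $c_0$, and $c_n=0$ otherwise. Since $c_n$ is $\mathcal Y_{n-1}$-measurable,
$$E\,\mathrm{kl}(p_n,q_\theta+c_n)=E\,\mathrm{kl}(p_n,\bar p_n)+E\,\mathrm{kl}(\bar p_n,q_\theta+c_n)\ge E\,\mathrm{kl}(p_n,\bar p_n).$$
By (b), $E|c_n+\lambda m_{n-1}/n|\le c_0^{-3}E|\lambda m_{n-1}/n|^4=O(n^{-2})$. Substitute $(p_n,c_n)$ in (8), take expectations and sum. ∎

### Proof of Lemma 8

Differentiating the product density gives $\partial_\theta P_\theta(A_n=1)=E[A_n\sum_{k\le n}\psi_k]$. The variable $p_n$ depends only on $\mathcal Y_{n-1}$ and the history of user $i_n$. By (a) and $Em_{n-1}=0$,
$$\partial_\theta P_\theta(A_n=1)=E[(p_n-q_\theta)m_{n-1}]+E[(p_n-\bar p_n)S_{i_n,n-1}]+E[A_n\psi_n].$$
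We have $ES_{i_n,n-1}^2\le nI/M$. By the Cauchy–Schwarz and Pinsker inequalities, the second term has absolute value at most $\sqrt{nI\,E\,\mathrm{kl}(p_n,\bar p_n)/(2M)}$. The third equals $-E[(1-A_n)\psi_n]$ and has absolute value at most $Cr_n\le C\sqrt{r_n}$.

Cauchy–Schwarz also gives $\sum_n\sqrt{r_n}/n=O(\sqrt{\log T})$. Dividing by $n$ and summing, we obtain
$$-\sum_{n\le T}\frac{\partial_\theta P_\theta(A_n=1)}n\le U+\sqrt{\frac{IK(1+\log T)}{2M}}+O(\sqrt{\log T}).$$
The average of the left side over $\theta$ is
$$\sum_{n\le T}\frac{P_{-a}(A_n=1)-P_a(A_n=1)}{2an}=d\log T+O(\sqrt{\log T}),$$
because $|P_\theta(A_n=1)-q_\theta|\le C\sqrt{r_n}$ by (c). Jensen's inequality on the right side completes the proof. ∎

### Proof of Lemma 9

Put $\Delta_{i,n}=m_{i,n}-m_{i,n-1}$ and
$$\Omega=\sum_i\sum_{n\le T}\frac{E\Delta_{i,n}^2}n,\qquad b_{i,k}=\sum_{n=k}^T\frac{\Delta_{i,n}}n,\qquad b_k=b_{i_k,k}.$$
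By (a) and (b), $Em_n^2=\sum_i\sum_{k\le n}E\Delta_{i,k}^2$. Since $\sum_{n>k}n^{-2}\le1/k$, we get $V\le\Omega$. Summation by parts and (b) give $\Omega=O(\log T)$ and $\|b_{i,k}\|_4\le Ck^{-1/2}$. Exchanging sums and using $E[\Delta_{i,n}S_{i,n}]=E\Delta_{i,n}^2$ gives
$$\sum_kE[b_k\psi_k]=\Omega,\qquad\sum_i\sum_kEb_{i,k}^2=\Omega . \tag{9}$$

*Step 1: an entropy inequality.* Let $\mathcal G_k=\mathcal F_{k-1}\vee\sigma(A_k)$ and $\Lambda_k(b)=\log E[e^{b\psi_k}\mid\mathcal G_k]$ for real $b$. Write $A_k^T=(A_k,\dots,A_T)$, and let $\mathsf H$ denote Shannon entropy.

Given $\mathcal G_k$, the variable $b_k$ is a function of $A_{k+1}^T$. For any real $t$, the variable $\exp(tb_k\psi_k-\Lambda_k(tb_k))$ has mean one under the product of the conditional laws of $X_k$ and $A_{k+1}^T$. The Donsker–Varadhan inequality, $E_P\varphi\le \mathrm{KL}(P\|Q)+\log E_Qe^\varphi$, therefore gives
$$\begin{aligned}E[tb_k\psi_k-\Lambda_k(tb_k)]&\le\mathsf H(A_{k+1}^T\mid\mathcal G_k)-\mathsf H(A_{k+1}^T\mid\mathcal F_k)\\&=\mathsf H(A_k^T\mid\mathcal F_{k-1})-\mathsf H(A_{k+1}^T\mid\mathcal F_k)-\mathsf H(A_k\mid\mathcal F_{k-1}).\end{aligned}$$
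The first two terms telescope, and $\mathsf H(A_1^T\mid\mathcal F_0)\le\sum_k\mathsf H(A_k\mid\mathcal Y_{k-1})$. By (9),
$$t\Omega-\sum_kE\Lambda_k(tb_k)\le\sum_k\big[\mathsf H(A_k\mid\mathcal Y_{k-1})-\mathsf H(A_k\mid\mathcal F_{k-1})\big]=K. \tag{10}$$

Let $\beta_k=E[\psi_k\mid\mathcal G_k]$ and $\beta_k'=E[\psi_k^2\mid\mathcal G_k]$. As $\psi_k$ is bounded, so is the third derivative of $\Lambda_k$. Hence, for all real $b$,
$$\Lambda_k(b)\le b\beta_k+\tfrac12b^2\beta_k'+C|b|^3 . \tag{11}$$
The cubic terms contribute $\sum_kE|b_k|^3=O(1)$.

*Step 2: the linear terms.* The $\beta_k$ are martingale differences for $(\mathcal F_k)$. Since $E[\psi_k\mid\mathcal F_{k-1}]=0$, fact (c) gives
$$E\beta_k^2\le CE|\beta_k|=2C\,E\big|E[(1-A_k)\psi_k\mid\mathcal F_{k-1}]\big|=O(r_k).$$
The difference $b_{i,1}-b_{i,k}$ is $\mathcal F_{k-1}$-measurable. Therefore, by Cauchy–Schwarz,
$$\sum_kE[b_k\beta_k]=\sum_iE\Big[b_{i,1}\sum_k\beta_k\mathbf 1\{i_k=i\}\Big]=O\big(\sqrt{R_\theta(T)}\big)=O(\sqrt{\log T}).$$

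*Step 3: the quadratic terms.* Put
$$\xi_{i,k}=\beta_k'\mathbf 1\{i_k=i\}-\frac{I_\theta}M=(\beta_k'-I_\theta)\mathbf 1\{i_k=i\}+I_\theta\Big(\mathbf 1\{i_k=i\}-\frac1M\Big).$$
The first summand on the right is a bounded martingale difference. The second is bounded, centered and IID. So the sum of $\xi_{i,k}$ over any $l$ consecutive indices has $L^2$ norm at most $C\sqrt l$.

Divide the rounds into blocks $\mathcal B_j=\{k\le T:j^2\le k<(j+1)^2\}$, and let $\Omega_j$ be the contribution of $\mathcal B_j$ to $\Omega$. For $k\in\mathcal B_j$ we have $\|b_{i,k}\|_4\le C/j$ and $\|b_{i,k}-b_{i,j^2}\|_2\le\sqrt{\Omega_j}/j$. Thus
$$\begin{aligned}\Big|\sum_{k\in\mathcal B_j}E[b_{i,k}^2\xi_{i,k}]\Big|&\le\|b_{i,j^2}\|_4^2\,\Big\|\sum_{k\in\mathcal B_j}\xi_{i,k}\Big\|_2+C\sum_{k\in\mathcal B_j}E\big|b_{i,k}^2-b_{i,j^2}^2\big|\\&\le Cj^{-3/2}+C\sqrt{\Omega_j}/j .\end{aligned}$$
The sum over $i$ and $j$ is $O(1+\sqrt\Omega)$. By (9),
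$$\sum_kE[b_k^2\beta_k']=\frac{I_\theta}M\Omega+O(\sqrt{\log T}).$$

Substituting (11) and Steps 2 and 3 in (10) gives
$$\Big(t-\frac{t^2I_\theta}{2M}\Big)\Omega\le K+O(\sqrt{\log T}).$$
Take $t=M/I_\theta$, which is bounded uniformly in $\theta$, and recall that $V\le\Omega$. ∎
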